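# Regularized methods at the cost of a triangular solve for sparse nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When second-order methods for nonconvex optimization use direct solvers, matrix factorizations dominate their linear algebra. We show that the cost of a factorization need not multiply the optimal iteration bound $\mathcal O(\epsilon^{-3/2})$. We assume that each row of the Hessian has a bounded number of nonconstant entries; fill-in, conditioning and inertia are arbitrary. We give a deterministic method with optimal evaluation complexity whose iterations, after an initial factorization, cost on average a constant multiple of one forward and backward substitution. If the gradient is measured in the Euclidean norm, this uses matrix multiplication with an exponent below $5/2$. In the maximum norm classical arithmetic suffices, and the method can even be run with one factorization that is never modified. On planar meshes an iteration takes $\mathcal O(n\log n)$ amortized operations, within a logarithm of a gradient step. The method combines an imaginary shift of the Hessian with a rule that freezes and refreshes individual Hessian entries.

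**Key words.** Regularization methods, nonconvex optimization, sparse direct solvers, rational Krylov subspaces, worst-case complexity

**AMS subject classifications.** 49M37, 65K05, 65F50, 68W40

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is possibly nonconvex, is bounded below by $f_{\rm low}$, and has an $L$-Lipschitz Hessian. Let
$$\Delta=f(x_0)-f_{\rm low},\qquad T_0=\Delta\sqrt L\,\epsilon^{-3/2}.$$
Cubic regularization finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(T_0)$ iterations [20]. Its adaptive version AR2 has the same order in $\epsilon$ [7], and this order is optimal [6].

With a direct solver, an iteration involves two very different costs: the cost $F$ of factorizing a shifted Hessian, and the cost $W$ of solving a system with the computed factors. In classical arithmetic these are of order $n^{3/2}$ and $n\log n$ on a planar mesh, and of order $n^2$ and $n^{4/3}$ on a three-dimensional grid.

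Bellavia, Palitta, Porcelli and Simoncini [3] reduce the number of factorizations by keeping a Krylov subspace frozen across iterations. Their experiments show large savings, but their worst-case analysis still allows one or more factorizations at every iteration. This leaves open whether $F$ has to appear in the coefficient of $\epsilon^{-3/2}$ at all.

We prove that it does not, provided each row of the Hessian has a bounded number of nonconstant entries. This covers every Hessian with a bounded number of nonzeros per row, and it remains true when an arbitrary quadratic is added to $f$. If $L$ is known, our method uses $\mathcal O(1+T_0)$ evaluations and
$$\mathcal O\big(F+W\,T_0\big)\tag{1.2}$$
arithmetic operations. If $L$ is underestimated, only the term $F$ gains a logarithmic factor.

For the Euclidean stopping test, (1.2) uses a matrix multiplication exponent $\omega<5/2$, such as $\omega=2.376$ [10]. For the test $\|\nabla f(x)\|_\infty\le\epsilon$ it holds with $\omega=3$. Table 1 compares the resulting bounds.

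| Method | General | Planar mesh | 3D grid | Dense |
|---|---|---|---|---|
| One factorization per iteration | $F$ | $n^{\omega/2}$ | $n^{2\omega/3}$ | $n^{\omega}$ |
| Lazy Hessians [1, 8] | $F^{1/3}W^{2/3}$ | $n^{(4+\omega)/6}$ | $n^{(8+2\omega)/9}$ | $n^{(4+\omega)/3}$ |
| Here: Euclidean norm, $\omega=3$ | $F^{1/4}W^{3/4}$ | $n^{9/8}$ | $n^{3/2}$ | $n^{9/4}$ |
| Here: Euclidean norm, $\omega<5/2$ | $W$ | $n$ | $n^{4/3}$ | $n^2$ |
| Here: maximum norm, $\omega=3$ | $W$ | $n$ | $n^{4/3}$ | $n^2$ |

*Table 1. Coefficient of $T_0$ in the operation count, without logarithms. The last column refers to a dense quadratic plus a function with a sparse Hessian.*

The method has three ingredients.

1. We shift the Hessian by an *imaginary* multiple of the identity. One solve then gives either sufficient decrease or an approximately stationary point. The shift can stay fixed, and every elimination order is admissible whatever the inertia.
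2. We evaluate the Hessian at a frozen point, whose coordinates are refreshed in batches. Large batches are provably rare.
3. For the maximum norm, we penalize the distance to the frozen point. Every refreshed coordinate then lowers a merit function, so the whole run changes only $\mathcal O(T_0)$ matrix entries.

### Related works

Birgin and Martínez [4] obtain optimal complexity with one factorization per iteration. Al Daas and Gould [2] treat regularized subproblems by extended Krylov subspaces. Newton–CG methods avoid factorizations, at the price of up to $\min\{n,\widetilde{\mathcal O}(\epsilon^{-1/4})\}$ Hessian–vector products per iteration, where the second term also depends on the norm of the Hessian [21].

The closest complexity results concern lazy Hessians [12], which freeze the entire matrix for $m$ iterations. The best such methods use about $T_0/m$ Hessians and $T_0\sqrt m$ gradients [1, 8]. For unstructured functions of large dimension this trade-off is optimal in the oracle model [22]. Table 1 charges these methods one sparse factorization per Hessian and one solve per gradient, and optimizes $m$.

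Refreshing only the coordinates that have moved goes back to Karmarkar's interior point method [16]. It is also used, with partial refactorization, in nonlinear least squares for robotics [15]. Our batching rule is a variant of the one of Cohen, Lee and Song [9]. Low-rank modification of sparse factors is classical [11]. Dong, Goranci, Li, Sachdeva and Ye [13] combine lazy updates, nested dissection and fast matrix multiplication for linear programs, and Lemma 2.3 is in the same spirit.

In those interior point methods the matrices are positive definite, and the central path controls their variation. Neither property is available for (1.1). The contributions here are the imaginary-shift step, the proximal control of the refreshes, and the resulting bounds for nonconvex problems.

### Outline

Section 2 contains the assumptions and the linear algebra. Section 3 describes the method and section 4 analyzes it. Section 5 specializes the bounds to meshes, and section 6 discusses their scope. Appendix A treats second-order optimality points.

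### Notation

We write $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$, and $\mathrm i$ is the imaginary unit. Transposes are never conjugated. We count exact arithmetic operations, comparisons and square roots.

We let $\omega\in(2,3]$ be any number such that $m\times m$ matrices can be multiplied in $\mathcal O(m^\omega)$ operations. Nonsingular matrices can then be inverted at the same cost [5].

## 2. Preliminaries

### 2.1. Locality of the Hessian

We make the following assumptions.

**AS.1** $f$ is twice continuously differentiable, and $\|H(x)-H(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y$.

**AS.2** $f(x)\ge f_{\rm low}$ for all $x$.

**AS.3** We know index sets $N_1,\dots,N_n$, each of size at most $d$, such that the entry $H_{jm}(x)$ is constant whenever $m\notin N_j$. The sets satisfy $j\in N_j$, and $m\in N_j$ if and only if $j\in N_m$.

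No bound on $\|H(x)\|$ is assumed.

**Lemma 2.1 (Locality).** *Under AS.1 and AS.3,*
$$\|H(x)-H(y)\|\le dL\|x-y\|_\infty.\tag{2.1}$$
*Moreover, changing the $j$-th variable changes only entries of $H$ in $N_j\times N_j$.*

*Proof.* Subtracting a quadratic from $f$, we may assume that $H_{jm}\equiv0$ for $m\notin N_j$. Then $g_j$, and hence row $j$ of $H$, depends only on the variables in $N_j$. By symmetry the same holds for column $j$. This proves the second claim.

Let $x'$ agree with $x$ on $N_j$ and with $y$ elsewhere. Row $j$ of $H(x)-H(y)$ equals row $j$ of $H(x')-H(y)$, so its Euclidean norm is at most $L\sqrt d\,\|x-y\|_\infty$. It has at most $d$ nonzeros, so its $1$-norm is at most $dL\|x-y\|_\infty$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. ∎

### 2.2. Multifrontal factorization with an imaginary shift

Let $G$ be the graph of the sparsity pattern of $H$, including its constant nonzero entries. An *assembly tree* for $G$ is a rooted tree whose nodes $v$ carry disjoint, possibly empty, pivot sets $P_v$ covering $\{1,\dots,n\}$. The two ends of each edge of $G$ must lie in the same node, or in two nodes of which one is an ancestor of the other. Every elimination order provides such a tree [19], and we regard the tree as given.

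Let $D_v$ be the union of the pivot sets in the subtree of $v$. Let $R_v$ be the set of indices outside $D_v$ that are adjacent to $D_v$. If $c$ is a child of $v$, then $R_c\subseteq P_v\cup R_v$. Define
$$b_v=\max\{1,|P_v|+|R_v|\},\qquad W=\sum_v b_v^2,\qquad F=\sum_v b_v^\omega .$$
Thus $n\le W\le F$.

We consider matrices
$$M=B+\mathrm i\lambda I,\qquad \lambda>0,\quad B\text{ real symmetric with pattern }G.\tag{2.2}$$
Assign each entry of the pattern, including the diagonal, to the deeper of the nodes that contain its two indices. The frontal matrix $K_v$ is indexed by $P_v\cup R_v$. It is the sum of the entries assigned to $v$ and of the matrices $S_c$ of the children, extended by zeros. With the indices in $P_v$ listed first, we write
$$K_v=\begin{bmatrix}A_v&C_v\\ C_v^T&E_v\end{bmatrix},\qquad S_v=E_v-C_v^TA_v^{-1}C_v .$$
The *factorization* of $M$ is the collection of all $K_v$, $A_v^{-1}$ and $S_v$.

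**Lemma 2.2 (Factorization and solution).** *Every matrix (2.2) has a factorization, and $\|A_v^{-1}\|\le1/\lambda$ for all $v$. Computing it takes $\mathcal O(F)$ operations. A system with $M$ can then be solved in $\mathcal O(W)$ operations.*

*Proof.* Each principal submatrix of $M$ is a real symmetric matrix plus $\mathrm i\lambda I$. It is therefore invertible, with an inverse of norm at most $1/\lambda$.

Consider the matrix formed by all entries assigned to the subtree of $v$. It agrees with $M$ on $D_v\times D_v$. The sets $D_c$ of distinct children are not adjacent, and entries assigned to $v$ involve none of them. By induction, $K_v$ is the Schur complement of this matrix after elimination of $D_v\setminus P_v$. Hence $A_v$ is invertible, and $A_v^{-1}$ is a principal submatrix of $M[D_v,D_v]^{-1}$.

Assembly costs $\mathcal O(W)$ in total, and elimination at $v$ costs $\mathcal O(b_v^\omega)$. To solve $Ms=a$, perform
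$$a[R_v]\leftarrow a[R_v]-C_v^TA_v^{-1}a[P_v]$$
from the leaves upwards. Then set $s[P_v]=A_v^{-1}(a[P_v]-C_v\,s[R_v])$ from the root downwards. Each node costs $\mathcal O(b_v^2)$. ∎

**Lemma 2.3 (Batched update).** *Let $M$ and $M'$ be of the form (2.2) and agree outside a given list of $q\ge1$ entries. The factorization of $M$ can be turned into that of $M'$ in $\mathcal O(\min\{Wq^{\omega-2},F\})$ operations.*

*Proof.* Let $q_v\le q$ be the number of listed entries assigned to the subtree of $v$. Working upwards, we update each node and express $S_v'-S_v$ as a product of two factors with inner dimension at most $q_v$. Nothing needs to be done if $q_v=0$.

If $q_v\ge b_v$, we reassemble and eliminate the front. We use the factors $S'_v-S_v$ and $I$, whose inner dimension is $|R_v|\le q_v$.

Suppose that $0<q_v<b_v$, and drop the subscript $v$ from the matrices. We concatenate the factors from the children with one rank-one term for each listed entry assigned to $v$. This gives $K'=K+XY^T$, where $X$ and $Y$ have at most $q_v$ columns. Split their rows conformally with $K$ and put $\Gamma=I+Y_1^TA^{-1}X_1$. Since $\det A'=\det A\,\det\Gamma$, Lemma 2.2 shows that $\Gamma$ is invertible. Then
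$$\begin{aligned}(A')^{-1}&=A^{-1}-A^{-1}X_1\Gamma^{-1}Y_1^TA^{-1},\\ S'-S&=(X_2-C^TA^{-1}X_1)\,\Gamma^{-1}\,(Y_2^T-Y_1^TA^{-1}C).\end{aligned}$$
The first identity is Woodbury's formula. The second follows by eliminating the first and third blocks of
$$\begin{bmatrix}A&C&X_1\\ C^T&E&X_2\\ Y_1^T&Y_2^T&-I\end{bmatrix}$$
in the two possible orders. Tiling with $q_v\times q_v$ blocks evaluates these formulas in $\mathcal O((b_v/q_v)^2q_v^\omega)$ operations.

In both cases node $v$ costs $\mathcal O(b_v^2\min\{q,b_v\}^{\omega-2})$, apart from assembly, which costs $\mathcal O(W)$ in total. Summing over $v$ proves the claim. ∎

## 3. The new FERN algorithm

We call the method the Frozen-Entry Regularized Newton (FERN) algorithm. Its step is based on the following observation, which needs no definiteness.

**Lemma 3.1 (Imaginary regularization).** *Let $B$ be real symmetric, $p\in\mathbb R^n$ and $\lambda,r>0$. Let $s=u+\mathrm iw$, with $u$ and $w$ real, solve $(B+\mathrm i\lambda I)s=-p$.*

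*(a) If $\|s\|\le r$, then $\|u\|\le r$ and $\|p+Bu\|\le\lambda r$.*

*(b) If $\|s\|>r$, then $h=-rw/\|s\|$ satisfies*
$$\|h\|\le r,\qquad p^Th+\tfrac12h^TBh\le-\tfrac34\lambda r^2 .\tag{3.1}$$

*Proof.* The real and imaginary parts of the system are
$$p+Bu=\lambda w,\qquad Bw=-\lambda u.$$
The first gives (a). Together they give
$$p^Tw=\lambda\|w\|^2-u^TBw=\lambda\|s\|^2,\qquad w^TBw=-\lambda u^Tw\le\tfrac12\lambda\|s\|^2 .$$
Hence $p^Th+\frac12h^TBh\le-\lambda r\|s\|+\frac14\lambda r^2$, which proves (b). ∎

Explicitly, $u=-(B^2+\lambda^2I)^{-1}Bp$ is a Levenberg–Marquardt step for the stationarity equation, and $w=\lambda(B^2+\lambda^2I)^{-1}p$. These two vectors span the rational Krylov subspace with poles $\pm\mathrm i\lambda$. Rational Krylov subspaces were proposed for AR2 in [3], with real poles and a safeguard based on the secular equation. With imaginary poles, two dimensions suffice and that safeguard is not needed.

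Besides the iterate $x_k$, the algorithm keeps a *frozen point* $y_k$, at which the Hessian is evaluated. It uses
$$\phi_k(x)=f(x)+\frac\nu2\|x-y_k\|^2,\qquad p_k=\nabla\phi_k(x_k),\qquad B_k=H(y_k)+\nu I,\qquad M_k=B_k+\mathrm i\lambda I .$$
There are two variants. The *Euclidean variant* takes $\nu=0$ and uses $\|\cdot\|$ in the stopping test. The *maximum-norm variant* takes $\nu=\lambda$ and $\theta=1$, and uses $\|\cdot\|_\infty$ in the stopping test.

> **Algorithm 1. The FERN algorithm**
>
> **Require:** $x_0$, $\epsilon>0$, $\sigma_0>0$ and $\theta\ge1$. Set $k=0$ and $\sigma=\sigma_0$.
>
> **Step 1: Factorization.** Set
> $$r=\tfrac12\sqrt{\epsilon/\sigma},\qquad\lambda=\sigma r,\qquad\rho=\frac{\theta r}{2d},\qquad y_k=x_k.$$
> Set $\nu$ according to the variant, and factorize $M_k$.
>
> **Step 2: Step computation.** Solve $M_ks_k=-p_k$ and write $s_k=u_k+\mathrm iw_k$.
>
> **Step 3: Test for termination.** If $\|s_k\|>r$, go to Step 4. Otherwise, return $x_k+u_k$ if the gradient of $f$ there has norm at most $\epsilon$, and go to Step 6 if it does not.
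>
> **Step 4: Acceptance test.** Set $h_k=-rw_k/\|s_k\|$. If $\phi_k(x_k+h_k)>\phi_k(x_k)-\frac13\lambda r^2$, go to Step 6.
>
> **Step 5: Successful iteration.** Set $x_{k+1}=x_k+h_k$ and compute $y_{k+1}$ by Algorithm 2. If $y_{k+1}\ne y_k$, update the factorization by Lemma 2.3. Increment $k$ and go to Step 2.
>
> **Step 6: Unsuccessful iteration.** Set $x_{k+1}=x_k$, double $\sigma$, increment $k$ and go to Step 1.

> **Algorithm 2. Refreshing the frozen point**
>
> For $\ell\ge0$ let
> $$t_\ell=\rho\Big(\frac12+\frac1{\ell+2}\Big),\qquad \mathcal J_\ell=\{j:\ |(x_{k+1}-y_k)_j|>t_\ell\}.$$
> If $\mathcal J_0=\emptyset$, set $y_{k+1}=y_k$.
>
> Otherwise find the smallest $\ell\ge0$ with $|\mathcal J_{\ell+1}|<2^{\ell+1}$. Let $y_{k+1}$ agree with $x_{k+1}$ on $\mathcal J_{\ell+1}$ and with $y_k$ elsewhere. We call this a *refresh of level $\ell$*.

The thresholds decrease from $t_0=\rho$ towards $\rho/2$, so the sets $\mathcal J_\ell$ increase with $\ell$. A refresh therefore includes coordinates that are close to needing one, which prevents a long sequence of small updates. At every iteration
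$$\|x_k-y_k\|_\infty\le\rho.\tag{3.2}$$

Let $q_k$ be the number of coordinates refreshed by Algorithm 2 at iteration $k$. At a refresh of level $\ell$, the minimality of $\ell$ gives
$$2^\ell\le|\mathcal J_\ell|\le q_k<2^{\ell+1}.\tag{3.3}$$
Finding these coordinates takes $\mathcal O(n(\ell+1))$ operations. By Lemma 2.1, at most $d^2q_k$ entries of $M_k$ change, in known positions.

## 4. Complexity analysis of finding first-order optimality points

Throughout this section AS.1–AS.3 hold. Define
$$\sigma_{\max}=\max\{\sigma_0,2\theta L\},\qquad T=\Delta\sqrt{\sigma_{\max}}\,\epsilon^{-3/2},\qquad U=\max\Big\{0,\Big\lceil\log_2\frac{\theta L}{\sigma_0}\Big\rceil\Big\}.$$
The parameters in Step 1 satisfy
$$\lambda r=\frac\epsilon4,\qquad\lambda r^2=\frac{\epsilon^{3/2}}{8\sqrt\sigma}.\tag{4.1}$$

**Lemma 4.1 (Upper bound on the regularization parameter).** *An iteration with $\sigma\ge\theta L$ is successful or terminates the algorithm. Hence $\sigma\le\sigma_{\max}$ throughout, and at most $U$ iterations are unsuccessful.*

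*Proof.* Let $\sigma\ge\theta L$. Then $Lr\le\lambda$, and (2.1) and (3.2) give
$$\|\nabla^2\phi_k(x_k)-B_k\|\le dL\rho\le\lambda/2.\tag{4.2}$$
If $\|s_k\|>r$, Taylor's theorem and (3.1) give
$$\phi_k(x_k+h_k)-\phi_k(x_k)\le-\tfrac34\lambda r^2+\tfrac14\lambda r^2+\tfrac16Lr^3\le-\tfrac13\lambda r^2,$$
so the iteration is successful.

If $\|s_k\|\le r$, Lemma 3.1(a) gives
$$\|\nabla\phi_k(x_k+u_k)\|\le\lambda r+\tfrac12\lambda r+\tfrac12Lr^2\le\epsilon/2.$$
For $\nu=0$ the stopping test therefore holds. In the maximum-norm variant $\rho\le r$, so
$$\|g(x_k+u_k)\|_\infty\le\epsilon/2+\lambda\|x_k+u_k-y_k\|_\infty\le\epsilon/2+2\lambda r=\epsilon.$$
Thus $\sigma$ is doubled only when $\sigma<\theta L$, which proves the remaining claims. ∎

**Lemma 4.2 (Decrease in the merit function).** *At most $24T$ iterations are successful. In the maximum-norm variant, moreover,*
$$\sum_kq_k\le256\,d^2T.\tag{4.3}$$

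*Proof.* Let $\Phi_k=\phi_k(x_k)$. Then $\Phi_0=f(x_0)$ and $\Phi_k\ge f_{\rm low}$. After an unsuccessful iteration, $\Phi_{k+1}=f(x_k)\le\Phi_k$.

At a successful iteration, the refresh sets $q_k$ components of $x_{k+1}-y_k$ to zero, and each of them exceeds $\rho/2$ in modulus. Hence
$$\Phi_k-\Phi_{k+1}\ge\tfrac13\lambda r^2+\tfrac18\nu\rho^2q_k .$$
By (4.1), the first term is at least $\epsilon^{3/2}/(24\sqrt{\sigma_{\max}})$. In the maximum-norm variant the second is at least $q_k\epsilon^{3/2}/(256d^2\sqrt{\sigma_{\max}})$. The decreases sum to at most $\Delta$. ∎

The Euclidean variant has no penalty to pay for refreshes. There we bound how often a batch of a given size can occur.

**Lemma 4.3 (Frequency of refreshes).** *The number $n_\ell$ of refreshes of level $\ell$ satisfies*
$$n_\ell\le\frac{48\,d\,T}{\theta}\,(\ell+3)^2\,2^{-\ell/2}.\tag{4.4}$$

*Proof.* Let $e_j=|(x-y)_j|$, where $x$ and $y$ are the current iterate and frozen point. Consider a refresh of level $\ell$. By (3.3), just before it there is a set $\mathcal J$ of $2^\ell$ indices with $e_j>t_\ell$.

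Go back to the previous refresh of level $\ell$ or the last execution of Step 1, whichever is later. Just after that event, $e_j\le t_{\ell+1}$ for all $j$. Since then $r$ and $\rho$ have been constant, and $\sum_{j\in\mathcal J}e_j$ has grown by at least $2^\ell(t_\ell-t_{\ell+1})$.

No refresh increases this sum. An accepted step has length at most $r$, so by the Cauchy–Schwarz inequality it increases the sum by at most $2^{\ell/2}r$. The number of accepted steps in between is therefore at least
$$\frac{2^{\ell/2}(t_\ell-t_{\ell+1})}{r}=\frac{\theta\,2^{\ell/2}}{2d(\ell+2)(\ell+3)} .$$
For fixed $\ell$ these groups of steps are disjoint, and Lemma 4.2 gives (4.4). ∎

Up to logarithms, a batch of size $q$ thus occurs at most once in $q^{1/2}$ iterations, while it costs $q^{\omega-2}$ solves. This is the origin of the threshold $5/2$ in the main result.

**Theorem 4.4.** *Under AS.1–AS.3, FERN stops after at most $24T+U+1$ iterations. Each iteration uses $\mathcal O(1)$ evaluations of $f$, $g$ and $H$. The output $x$ satisfies $\|g(x)\|\le\epsilon$ in the Euclidean variant and $\|g(x)\|_\infty\le\epsilon$ in the maximum-norm variant. Apart from the evaluations, the number of operations is*
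$$\mathcal O\big((U+1)F+d^4\,W\,T\big)\tag{4.5}$$
*in each of the following settings:*

*(i) the Euclidean variant with $\omega<5/2$ and $\theta=1$;*

*(ii) the maximum-norm variant with $\omega=3$;*

*(iii) the Euclidean variant with $\omega=3$ and $\theta=(F/W)^{1/2}\log_2^2(2F/W)$.*

*The constant in (4.5) depends only on the matrix multiplication algorithm.*

*Proof.* The iteration bound follows from Lemmas 4.1 and 4.2, and Step 3 checks the output.

Step 1 is executed at most $U+1$ times, at cost $\mathcal O(F)$ each. Excluding refreshes, an iteration costs $\mathcal O(W)$. Since $W\le F$, these contributions are covered by (4.5). By Lemma 2.3, a refresh of level $\ell$ costs
$$\mathcal O\big(n(\ell+1)+\min\{W(d^2q_k)^{\omega-2},F\}\big).\tag{4.6}$$
By (4.4), the first terms in (4.6) add up to $\mathcal O(dnT)$. It remains to add up the second terms.

In setting (i), (3.3) and (4.4) bound their sum by a constant times
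$$d^{2\omega-3}\,WT\sum_{\ell\ge0}(\ell+3)^2\,2^{(\omega-5/2)\ell}.$$
The series converges and $2\omega-3<2$.

In setting (ii), their sum is $\mathcal O(d^2W\sum_kq_k)$, which is $\mathcal O(d^4WT)$ by (4.3).

In setting (iii), put $\kappa=F/W\ge1$. Their sum is at most a constant times
$$\frac{d^3WT}{\theta}\sum_{\ell\ge0}(\ell+3)^2\,2^{-\ell/2}\min\{2^\ell,\kappa\}.$$
Splitting the series at $\ell=\log_2\kappa$ shows that it is $\mathcal O(\sqrt\kappa\,\log_2^2(2\kappa))=\mathcal O(\theta)$. ∎

If $\sigma_0\le2\theta L$, then $T=\sqrt{2\theta}\,T_0$. For $\sigma_0=L$ and bounded $d$, settings (i) and (ii) therefore give (1.2). In setting (iii),
$$WT=\sqrt2\;F^{1/4}W^{3/4}\log_2(2F/W)\;T_0,$$
and the number of evaluations also grows by the factor $\sqrt\theta$.

In the maximum-norm variant the factors need not be updated at all. Any solver for the initial matrix can be used as a black box.

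**Corollary 4.5 (One frozen factorization).** *Let $\sigma_0\ge L$. The maximum-norm variant can be implemented with one factorization of $M_0$ and at most $(256d^3+48)T+2$ solves with $M_0$. All other linear systems have order at most $256d^3T$, independently of $n$.*

*Proof.* No iteration is unsuccessful. Let $Z$ consist of the columns of the identity indexed by the union of the sets $N_j$, over the coordinates $j$ refreshed so far. By (4.3), $Z$ has at most $256d^3T$ columns. By Lemma 2.1, $M_k=M_0+ZEZ^T$ for a known matrix $E$. Both $M_k$ and $M_0$ are invertible, so
$$M_k^{-1}=M_0^{-1}-M_0^{-1}Z\,\big(I+EZ^TM_0^{-1}Z\big)^{-1}EZ^TM_0^{-1}.$$
Maintaining the symmetric matrix $Z^TM_0^{-1}Z$ takes one solve for each new column of $Z$. Each of the at most $24T+1$ iterations takes two more solves. ∎

Here $s_k$ lies in the span of $M_0^{-1}p_k$ and the columns of $M_0^{-1}Z$. The range of $M_0^{-1}Z$ plays the role of the frozen subspace of [3]. It is enlarged during the run but never discarded.

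## 5. Choice of the assembly tree

Theorem 4.4 holds for every assembly tree. A single node gives $W=n^2$ and $F=n^\omega$. On a cubic grid with nearest-neighbor couplings, recursive bisection by coordinate planes gives $W=\mathcal O(n^{4/3})$ and $F=\mathcal O(n^{2\omega/3})$.

For irregular meshes we use nested dissection [14, 17]. Since $W$ counts whole frontal matrices, we apply the standard device of also balancing the boundaries.

Say that $G$ has *$\alpha$-separators* if there is a constant $c$ with the following property. For every subgraph with $m$ vertices and all nonnegative vertex weights, one can remove at most $cm^\alpha$ vertices and split the rest into two nonadjacent sets, each with at most $2/3$ of the total weight. Planar graphs have this property with $\alpha=1/2$ and $c=2\sqrt2$, and the partition can be found in linear time [18].

**Lemma 5.1.** *Let $G$ have bounded degree and $\alpha$-separators, with $1/2\le\alpha<1$. There is an assembly tree such that, for each fixed $\gamma\in[2,3]$,*
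$$\sum_vb_v^\gamma=\begin{cases}\mathcal O(n\log n)&\text{if }\alpha\gamma=1,\\ \mathcal O(n^{\alpha\gamma})&\text{if }\alpha\gamma>1.\end{cases}$$

*Proof.* Start from the set of all vertices. At node $v$, let $P_v$ be a separator of $D_v$, and make the nonempty remaining parts the children. At even depths use unit weights. At odd depths weight each vertex by the number of its edges that leave $D_v$.

At depth $j$ the sets $D_v$ are disjoint and have size at most $n(2/3)^{j/2}$. Hence the height is $\mathcal O(\log n)$, and
$$z_j:=\sum_{{\rm depth}(v)=j}|D_v|^{\alpha\gamma}\le n^{\alpha\gamma}(2/3)^{(\alpha\gamma-1)j/2}.$$

Let $\beta_v$ be the number of edges leaving $D_v$, so that $b_v=\mathcal O(|D_v|^\alpha+\beta_v)$. The two parts inherit $a_1$ and $a_2$ of these edges, and each gains $\mathcal O(|D_v|^\alpha)$ edges to $P_v$. We always have $a_1^\gamma+a_2^\gamma\le\beta_v^\gamma$. At odd depths $a_1,a_2\le\frac23\beta_v$, so $a_1^\gamma+a_2^\gamma\le\frac23\beta_v^\gamma$.

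Let $\eta_j$ be the sum of $\beta_v^\gamma$ over the nodes of depth $j$. The inequality $(a+t)^\gamma\le1.1\,a^\gamma+\mathcal O(t^\gamma)$ gives
$$\eta_0=0,\qquad\eta_{j+1}\le1.1\,c_j\eta_j+\mathcal O(z_j),$$
where $c_j$ alternates between $1$ and $2/3$. Since $1.1^2\cdot\frac23<1$, we obtain $\sum_j\eta_j=\mathcal O(\sum_jz_j)$. Summing the bound on $z_j$ completes the proof. ∎

Bounded degree implies AS.3, so Theorem 4.4 with $\sigma_0=L$ gives the following.

**Corollary 5.2 (Planar problems).** *Let AS.1 and AS.2 hold with $L$ known, and let $G$ be planar of bounded degree. A point with $\|g(x)\|\le\epsilon$ can be computed deterministically with $\mathcal O(1+T_0)$ evaluations and*
$$\mathcal O\big(n^{1.19}+n\log n\cdot\Delta\sqrt L\,\epsilon^{-3/2}\big)$$
*further operations. A point with $\|g(x)\|_\infty\le\epsilon$ can be computed in classical arithmetic within the same bounds, with $n^{3/2}$ in place of $n^{1.19}$.*

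When $f$ and its derivatives can be evaluated in $\mathcal O(n)$ operations, these bounds cover the entire computation.

## 6. Discussion and conclusions

For Hessians with few nonconstant entries per row, we have shown that optimal evaluation complexity can be attained at the amortized cost of one solve per iteration. The savings sought in [3] thus hold in the worst case, once individual entries are frozen and the shift is taken off the real axis.

The results have the following limits.

- They are operation counts in exact arithmetic. Lemma 2.2 rules out nearly singular pivot blocks, but we give no rounding error analysis and no numerical experiments.
- For the Euclidean norm, (1.2) relies on multiplication algorithms that are not practical. In classical arithmetic a factor of about $(F/W)^{1/4}$ remains, and we do not know whether it can be removed.
- AS.3 excludes Hessians with dense nonconstant rows, such as those of the classification problems in [3].
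- We claim no lower bound on arithmetic. Corollary 5.2 is, up to its initial term and a factor $\log n$, the cost of reading $T_0$ gradients.

## Appendix A. The FERN algorithm for second-order optimality points

Assume that $L$ and $f_{\rm low}$ are known, and take $\sigma_0=L$ and $\theta=1$. Then $\lambda=Lr=\frac12\sqrt{L\epsilon}$. Given $\delta\in(0,1)$, set
$$J=\big\lceil\tfrac13\log_2(T_0+1)\big\rceil,\qquad m=\Big\lceil\ln\frac{\sqrt n\,(24T_0+1)}{\delta}\Big\rceil .$$
For each $\mu\in\{\lambda,2\lambda,\dots,2^J\lambda\}$ we also maintain the factorization of $H(y_k)+(9+\mathrm i)\mu I$. Define
$$\psi_\mu(t)=\frac{\mu^2}{(t+9\mu)^2+\mu^2}=-\mu\,\mathrm{Im}\,\frac1{t+(9+\mathrm i)\mu}.$$
One solve applies $\psi_\mu(H(y_k))$ to a real vector.

We modify Step 3 as follows. When $\|s_k\|\le r$, draw $\xi$ uniformly from the unit sphere and compute $v_\mu=\psi_\mu(H(y_k))^m\xi$ for every $\mu$. These vectors are nonzero. If one of them satisfies
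$$v_\mu^TH(y_k)v_\mu\le-3\lambda\|v_\mu\|^2,\tag{A.1}$$
set $h_k=\pm rv_\mu/\|v_\mu\|$ with $p_k^Th_k\le0$, and go to Step 5. Otherwise return $x_k+u_k$.

**Theorem A.1.** *Let AS.1–AS.3 hold, and consider setting (i) or (ii) of Theorem 4.4. The modified algorithm stops after at most $24T_0+1$ iterations, at a point $x$ that passes the first-order stopping test. With probability at least $1-\delta$,*
$$\lambda_{\min}(H(x))\ge-4\sqrt{L\epsilon}.$$
*Apart from evaluations, it uses $\mathcal O\big((J+1)\,[\,F+(d^4+m)W(T_0+1)\,]\big)$ operations.*

*Proof.* Since $\nu\le\lambda$, a step obtained from (A.1) satisfies (3.1). This is the only property of $h_k$ used in section 4, so the analysis there applies with $\sigma=L$ throughout. It gives the iteration bound and the first-order guarantee. There are $J+2$ factorizations to maintain, and each curvature test takes $(J+1)m$ solves. This gives the operation count.

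We next bound the negative spectrum. Suppose that $\lambda_{\min}(H(x_k))=-a<0$. A step of length $2a/L$ along a suitably signed eigenvector lowers $f$ by at least $2a^3/(3L^2)$. Since $f(x_k)\le f(x_0)$ and $L^2\Delta=8T_0\lambda^3$, we get $a\le(12T_0)^{1/3}\lambda$. By (4.2), in every case
$$\lambda_{\min}(H(y_k))\ge-\big((12T_0)^{1/3}+\tfrac12\big)\lambda\ge-12\cdot2^J\lambda .$$

Now suppose that $\lambda_{\min}(H(y_k))\le-6\lambda$ at a curvature test. This eigenvalue then lies in $[-12\mu,-6\mu]$ for one of the values $\mu$. On that interval $\psi_\mu\ge1/10$. For $t\ge-3\mu$ we have $\psi_\mu(t)\le1/37$ and $(t+3\mu)\psi_\mu(t)\le\mu/24$.

Let $\xi_1$ be the component of $\xi$ along a unit eigenvector for the smallest eigenvalue. Expanding in eigenvectors gives
$$v_\mu^T\big(H(y_k)+3\mu I\big)v_\mu\le2\mu\,37^{-2m}-3\mu\,10^{-2m}\xi_1^2 .$$
Thus (A.1) holds whenever $|\xi_1|\ge e^{-m}$. Conditionally on the past, this fails with probability at most $\sqrt n\,e^{-m}\le\delta/(24T_0+1)$.

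By a union bound, with probability at least $1-\delta$ the last iteration has $\lambda_{\min}(H(y_k))>-6\lambda$. In that event (4.2) and AS.1 give
$$\lambda_{\min}(H(x_k+u_k))\ge-6\lambda-\tfrac12\lambda-Lr=-\tfrac{15}{4}\sqrt{L\epsilon}.\qquad∎$$

Replacing $\epsilon$ by $\min\{\epsilon,\epsilon_H^2/(16L)\}$ gives $\lambda_{\min}(H(x))\ge-\epsilon_H$, with the same probability, in $\mathcal O(\max\{\epsilon^{-3/2},\epsilon_H^{-3}\})$ iterations.
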